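# Convex Stochastic Optimization with Marginals of Bounded Order

Claude

*Autonomous unpublished manuscript*

Let $g_n$ be random lower semicontinuous convex functions on $\mathbb R^d$, and let $g$ be one that almost surely is finite on an open set and has a unique minimizer. The minimizers of $g_n$ are known to converge in law to that of $g$ when the finite-dimensional distributions of all orders converge on a dense set. We prove that convergence of those of order $2d+6$ is enough. Order $d+4$ is enough if some nonrandom point is almost surely interior to the domain of $g$. Order $d+1$ is enough if $g$ has an exponential moment at $d+1$ affinely independent points, and in this class $d+1$ is optimal for every $d$. No smoothness is assumed, and the $g_n$ need not converge in law.

*Key words and phrases.* Argmin, convexity, epiconvergence, finite-dimensional distributions, polar body.

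**1. Introduction.** Convexity arguments for the limit laws of estimators were developed by Pollard (1991), Hjort and Pollard (1993) and Geyer (1996), among others. In Geyer's theorem, $g_n$ and $g$ are random lower semicontinuous convex functions on $\mathbb R^d$, and almost surely $g$ is finite on an open set and has a unique minimizer $t$. The hypothesis is that

$$\bigl(g_n(s_1),\dots,g_n(s_k)\bigr)\xrightarrow{\mathcal L}\bigl(g(s_1),\dots,g(s_k)\bigr),\qquad s_1,\dots,s_k\in D, \tag{1.1}$$

for a dense set $D$ and for *every* $k$. The conclusion is that approximate minimizers $t_n$ of $g_n$ converge in law to $t$, and $g_n(t_n)$ to $g(t)$.

Kato (2009) extended the method to minimizers indexed by a parameter, and Ferger (2021) to limits with several minimizers. Both assume convergence of marginals of all orders. Knight (1999) and Ferger (2026) treat nonconvex functions through epiconvergence in law. Low orders are known to suffice in two special situations. One is when $g_n$ is a convergent random linear term plus a term with a nonrandom limit (Pollard, 1991; Geyer, 1996, Lemma 3.3). The other is $d=1$, where the sign of a one-sided derivative locates the minimizer (see Ferger, 2023, Theorem 1).

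This paper shows that a single value of $k$, linear in $d$, always suffices. Under Geyer's assumptions on $g$, the pair $(t_n,g_n(t_n))$ converges in law to $(t,g(t))$ provided (1.1) holds in one of the following cases.

(a) $k=d+1$, and $Ee^{\beta g(a_i)}<\infty$ for some $\beta>0$ and some affinely independent points $a_0,\dots,a_d$.

(b) $k=d+4$, and $g$ is almost surely finite in a (random) neighborhood of some nonrandom point.

(c) $k=2d+6$, with no further condition.

With $k=d$ the conclusion can fail, even for quadratic functions with bounded coefficients. So (a) is sharp, (b) is within three of the best value, and (c) has the right order of growth.

No fixed $k$ implies epiconvergence in law, so the usual proof does not apply. We show instead that all subsequential limits of $g_n$ give the same law to the minimizer. The idea is to study the volume of the polar of the epigraph about a variable center. This volume is a limit of polynomials of degree $d+1$ in the indicator of the epigraph. As a function of the center, it is also an invertible transform of the convex conjugate.

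Each of these two facts is classical convex geometry (see Schneider, 2014, for the first, and Meyer and Werner, 1998, for the dependence on the center). The nearest uses of low-order marginals that we know concern random planar sets. Lachièze-Rey (2015) obtains the mean Euler characteristic from third-order marginals, under regularity and integrability conditions. Kabluchko (2026) expresses the law of the radial function of a random convex body through its support function and the derivative of that function.

Section 2 collects the nonstochastic facts, and Section 3 proves the main theorem. Section 4 draws a consequence for confidence sets. The examples, including the lower bound, are in Section 5.

**2. Nonstochastic Convex Functions.** We use Geyer's notation. The space $F_c(\mathbb R^d)$ consists of the lower semicontinuous convex functions with values in $\overline{\mathbb R}=[-\infty,+\infty]$, and $\Gamma(\mathbb R^d)$ is the Borel subset of those that are finite on a nonempty open set. A sequence $g_n$ *epiconverges* to $h$ if, for each $x$, $\liminf g_n(x_n)\ge h(x)$ whenever $x_n\to x$, and $g_n(x_n)\to h(x)$ for some $x_n\to x$. This makes $F_c(\mathbb R^d)$ compact and metrizable (Attouch, 1984, Corollary 2.79; Geyer, 1996, Section 2). We write $\overline{\mathbb R^d}$ for the one-point compactification of $\mathbb R^d$. For a set $A$, we write $\sigma_A(\xi)=\sup_{x\in A}x'\xi$ for its support function and $A^\circ=\{\sigma_A\le1\}$ for its polar.

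Call a convex function $f:\mathbb R^d\to(-\infty,+\infty]$ *admissible* if $\operatorname{dom}f=\{f<+\infty\}$ is bounded and either is empty or has nonempty interior. The infimum of such a function equals its infimum over the rational points. If the domain is nonempty, the conjugate $f^*(\xi)=\sup_x[x'\xi-f(x)]$ is finite and continuous, and $f^*(0)=-\inf f$.

Put $p=d+1$. For $z=(x,c)$ in the interior of the epigraph $\operatorname{epi}f\subset\mathbb R^p$, and for $\lambda>0$, define

$$V(z)=\operatorname{vol}\bigl((\operatorname{epi}f-z)^\circ\bigr),\qquad Z(\lambda,x)=\int_{\mathbb R^d}e^{\lambda x'\xi-\lambda f^*(\xi)}\,d\xi .$$

The five propositions below are proved in the appendix. The first is a version of the classical formula for polar volume as a Fantappiè transform.

PROPOSITION 2.1. *If $f$ is admissible and $(x,c)$ is interior to $\operatorname{epi}f$, then*

$$V(x,c)=\frac1{p!}\int_0^\infty e^{-\lambda c}\lambda^dZ(\lambda,x)\,d\lambda .$$

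Fix a smooth even probability density $\psi$ supported in the unit ball of $\mathbb R^p$, and let $\psi_\epsilon(v)=\epsilon^{-p}\psi(v/\epsilon)$. For any $z\in\mathbb R^p$, $M>0$ and $0<\epsilon\le1$, define

$$\gamma(v)=\int_0^M1\{z+v/\tau\notin\operatorname{epi}f\}\,d\tau,\qquad X(z,M,\epsilon)=\int_{|v|<1}\det\nabla^2(\gamma*\psi_\epsilon)(v)\,dv. \tag{2.1}$$

PROPOSITION 2.2. *There is a constant $C$, depending only on $d$ and $\psi$, such that the following hold for every admissible $f$, with $X=X(z,M,\epsilon)$.*

(i) *$|X|\le CM^p\epsilon^{-2p}$.*

(ii) *If $z$ is interior to $\operatorname{epi}f$, then $|X|\le C\epsilon^{-p}V(z)$.*

(iii) *If $\operatorname{epi}f$ contains the open ball of radius $r$ about $z$, and $M\ge2/r$, then $0\le X\le V(z)\le X+Cr^{-p}\epsilon$.*

The next proposition records two standard perturbation results, due in substance to Danskin and to Tikhonov.

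PROPOSITION 2.3. (i) *Let $f$ be admissible with nonempty domain, and suppose that its lower semicontinuous hull $\operatorname{cl}f$ has a unique minimizer $t$. For a finite convex $\varphi$, the quotient $[\inf(f+\delta\varphi)-\inf f]/\delta$ is bounded in absolute value by $\sup_{\operatorname{dom}f}|\varphi|$ and tends to $\varphi(t)$ as $\delta\downarrow0$.*

(ii) *Let $w\in\Gamma(\mathbb R^d)$ and $a\in\mathbb R^d$. As $\delta\downarrow0$, the minimum of $w+\delta|\cdot-a|^2$ tends to $\inf w$. Its unique minimizer tends in $\overline{\mathbb R^d}$ to $\pi_a(w)$, defined as the point of $\operatorname{argmin}w$ nearest to $a$, or as $\infty$ if $\operatorname{argmin}w$ is empty.*

To handle random domains we need a function whose minimizer stays off the boundary of its domain.

PROPOSITION 2.4. *Let $d\ge2$, and let $U\subset\mathbb R^d$ be bounded and convex with nonempty interior. Suppose that $\partial U$ contains no nondegenerate segment parallel to the last coordinate axis. Let $\ell(y)$ be the length of $\{\tau:(y,\tau)\in U\}$. Then*

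$$\tilde f(y)=|y|^2-\log\ell(y),\qquad y\in\mathbb R^{d-1},$$

*is admissible and lower semicontinuous, has a nonempty open domain, and has a unique minimizer.*

As in Geyer (1996), $t_n$ is an *approximate minimizing sequence* if there are nonrandom $\eta_n\downarrow0$ and $r_n\downarrow-\infty$ such that $g_n(t_n)\le\inf g_n+\eta_n$ when $\inf g_n>-\infty$, and $g_n(t_n)\le r_n$ otherwise. The last proposition is known (Rockafellar and Wets, 1998, Chapter 7; Geyer, 1996, Proposition 2.5).

PROPOSITION 2.5. *Let $g_n$ epiconverge to $h$ in $F_c(\mathbb R^d)$.*

(i) *At each $s\notin\partial\operatorname{dom}h$, the function $h$ is continuous into $\overline{\mathbb R}$, and $g_n(s)\to h(s)$.*

(ii) *If $h\in\Gamma(\mathbb R^d)$ has a unique minimizer $t$ and $t_n$ is an approximate minimizing sequence, then $t_n\to t$ and $g_n(t_n)\to h(t)$.*

**3. Stochastic Convex Functions.** Let $\mu$ be a finite signed measure on a measurable space $\Omega$. It will eventually be the difference of two laws. We say that $\mu$ *vanishes on* a measurable map $Y$ if $\mu(Y\in B)=0$ for every Borel set $B$.

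A *random admissible function* is a jointly measurable $f(\omega,x)$ that is admissible for each $\omega$, with all domains contained in one ball. We call $\mu$ *$k$-null for $f$* if there is a set $G\subset\mathbb R^d$ of full Lebesgue measure such that $\mu$ vanishes on $(f(x_1),\dots,f(x_k))$ for all $x_1,\dots,x_k\in G$. Such a $\mu$ has $\mu(\Omega)=0$. It is also $k$-null for $f+\varphi$ whenever $\varphi$ is nonrandom, finite and convex.

If $\mu$ is $(d+1)$-null for $f$, then for all nonrandom $z$, $M$ and $\epsilon$,

$$\int X(z,M,\epsilon)\,d\mu=0. \tag{3.1}$$

Indeed, expanding the determinant in (2.1) writes $X$ as the integral of

$$\prod_{i=1}^p1\{z+v_i/\tau_i\notin\operatorname{epi}f\}$$

against a nonrandom integrable function of $(v_1,\tau_1,\dots,v_p,\tau_p)$. For almost all values of these variables, the product is a function of the values of $f$ at $p$ points of $G$. Fubini's theorem gives (3.1).

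We shall often use *Laplace uniqueness*: a finite signed measure, or a function, on a Euclidean space is zero (almost everywhere) if its two-sided Laplace transform converges absolutely and vanishes on a nonempty open set.

LEMMA 3.1. *Let $\mu$ be $(d+1)$-null for a random admissible $f$. Suppose that $f\le N$ on a nonrandom open ball, where $N\ge0$ and $\int e^{\beta N}d|\mu|<\infty$ for some $\beta>0$. Then $\mu$ vanishes on $\inf f$.*

PROOF. Translate so that the ball has center $0$, and call its radius $2\rho$. Then $f^*(\xi)\ge2\rho|\xi|-N$. Fix $x$ with $|x|<\rho$. For a nonrandom constant $C$,

$$\lambda^dZ(\lambda,x)\le Ce^{\lambda N},\qquad\lambda>0. \tag{3.2}$$

Hence $\zeta(\lambda)=\lambda^d\int Z(\lambda,x)\,d\mu$ is bounded and continuous on $(0,\beta/2]$.

Let $c\ge2\rho$. On $\{N\le c/2\}$ the epigraph contains the ball of radius $\rho$ about $(x,c)$, while $|\mu|(N>c/2)=O(e^{-\beta c/2})$. Apply (3.1) with

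$$z=(x,c),\qquad M=2/\rho,\qquad\epsilon=e^{-\kappa c},\qquad\kappa=\beta/(4p+2).$$

Using Proposition 2.2(iii) on $\{N\le c/2\}$ and Proposition 2.2(i) on its complement, we get, as $c\to\infty$,

$$\int_{N\le c/2}V(x,c)\,d\mu=O(\epsilon)+O\bigl(\epsilon^{-2p}e^{-\beta c/2}\bigr)=O(e^{-\kappa c}). \tag{3.3}$$

By Proposition 2.1 and (3.2), $p!$ times the left side of (3.3) differs from $\int_0^{\beta/2}e^{-\lambda c}\zeta(\lambda)\,d\lambda$ by at most a constant times

$$\int_{\beta/2}^\infty e^{-\lambda c/2}\,d\lambda+\int_{N>c/2}e^{\beta N/2}\,d|\mu|=O(e^{-\beta c/4}).$$

Now $\kappa<\beta/4$, and $\int_\kappa^{\beta/2}e^{-\lambda c}\zeta(\lambda)\,d\lambda=O(e^{-\kappa c})$. It follows that

$$J(c)=\int_0^\kappa e^{(\kappa-\lambda)c}\zeta(\lambda)\,d\lambda$$

is bounded for real $c\ge0$. The function $J$ is entire of exponential type and is bounded on $\{\operatorname{Re}c\le0\}$. The Phragmén–Lindelöf theorem, applied in each of the two remaining quadrants, shows that $J$ is bounded, hence constant. Since $J(c)\to0$ as $c\to-\infty$, we have $J=0$. Therefore $\zeta=0$ on $(0,\kappa)$.

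Fix $\lambda\in(0,\kappa)$. As $x$ was arbitrary, the continuous function $\Phi(\xi)=\int e^{-\lambda f^*(\xi)}d\mu$ satisfies $\int e^{\lambda x'\xi}\Phi(\xi)\,d\xi=0$ for all $|x|<\rho$. So $\Phi=0$ by Laplace uniqueness. At $\xi=0$ this says that $\int e^{\lambda\inf f}d\mu=0$. Since this holds for all $\lambda\in(0,\kappa)$, Laplace uniqueness finishes the proof. □

Without a tail condition, three more points can be spent on a weight that makes the polar volume bounded. The weight uses the volume of a set intersected with its reflection, as in Macbeath's construction. We need the Blaschke–Santaló inequality: for a convex body $A=-A$, the product $\operatorname{vol}(A)\operatorname{vol}(A^\circ)$ is at most its value for the unit ball (Schneider, 2014).

LEMMA 3.2. *Let $\mu$ be $(d+4)$-null for a random admissible $f$, and let $o\in\mathbb R^d$. Then the measure $1\{o\in\operatorname{int}\operatorname{dom}f\}\mu$ vanishes on $\inf f$.*

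PROOF. Translate so that $o=0$. Fix a positive integer $m$, let $B$ be the ball of radius $1/m$ about $0$, and put

$$A=\{y\in B:f(y)\le m,\ f(-y)\le m\},\qquad\chi=\operatorname{vol}(A)/\operatorname{vol}(B).$$

The set $A$ is convex and symmetric, so $0\in\operatorname{int}A$ when $\chi>0$. In that case $f^*\ge\sigma_A-m$ and

$$\chi\int e^{-\lambda\sigma_A(\xi)}\,d\xi=d!\,\lambda^{-d}\chi\operatorname{vol}(A^\circ)\le C\lambda^{-d}. \tag{3.4}$$

In this proof, $C$ denotes constants depending only on $d$ and $m$.

Fix $b\in G$ and let $W=\chi1\{f(b)\le m\}$. For almost every $y$, both $y$ and $-y$ are in $G$. Thus $W$ is an average of functions of three values of $f$ on $G$, and $W\mu$ is $(d+1)$-null by Fubini's theorem. A product with $W$ or $\chi$ is read as zero when that factor is zero.

Let $x=\theta b$ with $0\le\theta\le1/2$. When $W>0$, convexity gives $f\le m$ on $x+A/2$. So $(x,c)$ is interior to $\operatorname{epi}f$ for every $c>m$, and $f^*(\xi)-x'\xi\ge\sigma_A(\xi)/2-m$. By (3.4) and Proposition 2.1,

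$$W\lambda^dZ(\lambda,x)\le Ce^{\lambda m},\qquad WV(x,c)\le C/(c-m). \tag{3.5}$$

Apply (3.1) to $W\mu$ with $z=(x,c)$. Let $M\to\infty$ and then $\epsilon\to0$. On $\{W>0\}$, the function $\gamma$ in (2.1) is the gauge of $\operatorname{epi}f-z$ truncated at $M$, so $X$ is eventually constant in $M$. By (3.5), Proposition 2.2(ii) provides domination for the first limit, and Proposition 2.2(iii) for the second. We obtain

$$\int WV(x,c)\,d\mu=0,\qquad c>m.$$

Proposition 2.1, Laplace uniqueness and continuity in $\lambda$ now give $\int WZ(\lambda,\theta b)\,d\mu=0$ for all $\lambda>0$ and $0\le\theta\le1/2$.

Fix $\lambda>0$, and consider the finite signed measure $We^{-\lambda f^*(\xi)}\,d\mu\,d\xi$. The Laplace transform of its image under $b'\xi$ vanishes on $(0,\lambda/2)$. So that image is zero, and

$$\iint\chi1\{f(b)\le m\}\,e^{-\lambda f^*(\xi)+iu'\xi}\,d\mu\,d\xi=0 \tag{3.6}$$

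whenever $u$ is a multiple of $b$.

For almost every $u\in\mathbb R^d$, the set $G$ contains nonzero multiples of $u$ tending to $0$. Let $b\to0$ along them. Since $0\in\operatorname{int}A$ when $\chi>0$, dominated convergence, justified by (3.4), removes the indicator from (3.6). Thus the Fourier transform of the continuous integrable function $\xi\mapsto\int\chi e^{-\lambda f^*(\xi)}d\mu$ vanishes almost everywhere, and the function is zero.

At $\xi=0$ we get $\int\chi e^{\lambda\inf f}d\mu=0$ for every $\lambda>0$. Hence $\chi\mu$ vanishes on $\inf f$. Finally, $0\le\chi\le1$ and $\chi\to1\{0\in\operatorname{int}\operatorname{dom}f\}$ as $m\to\infty$. □

Passing from the minimum to the minimizer costs no further points.

LEMMA 3.3. *Let $f$ be a random admissible function such that $\operatorname{cl}f$ has a unique minimizer $t$ on the event $S=\{\operatorname{dom}f\ne\varnothing\}$. Suppose that a finite signed measure $\nu$ vanishes on $\inf(f+\varphi)$ for every nonrandom finite convex $\varphi$. Then the restriction of $\nu$ to $S$ vanishes on $(t,\inf f)$.*

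PROOF. Proposition 2.3(i) with linear $\varphi$ shows that $t$ is measurable. Let $\Psi:\mathbb R\to\mathbb R$ have a continuous derivative of compact support. Since $S=\{\inf(f+\delta\varphi)<\infty\}$, we have $\int_S\Psi(\inf(f+\delta\varphi))\,d\nu=0$ for all $\delta\ge0$. Differentiating at $\delta=0$, by Proposition 2.3(i) and bounded convergence, gives

$$\int_S\Psi'(\inf f)\,\varphi(t)\,d\nu=0.$$

Every smooth function of compact support is a difference of finite convex functions, so the identity holds for all such $\varphi$. These products determine a measure on $\mathbb R^d\times\mathbb R$. □

The next lemma removes the fixed point $o$. It uses the theorem of Ewald, Larman and Rogers (1970) that, for a convex body in $\mathbb R^d$ with $d\ge2$, the directions of the segments in its boundary form a null subset of the sphere.

LEMMA 3.4. *If $\mu$ is $(2d+6)$-null for a random admissible $f$, then $\mu$ vanishes on $\inf f$.*

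PROOF. Fix $r\in\mathbb R$ and let $U=\{f<r\}$. This bounded convex set is empty or has nonempty interior. Since $\mu(\Omega)=0$ and $\{\inf f<r\}=\{U\ne\varnothing\}$, it suffices to prove that $\mu(U\ne\varnothing)=0$.

The length $\ell$ of a bounded interval $I$ satisfies

$$\ell=\int1_I(\tau)\,d\tau,\qquad\ell^q=\frac{q(q-1)}2\iint|\tau_1-\tau_2|^{q-2}\,1_I(\tau_1)1_I(\tau_2)\,d\tau_1d\tau_2\quad(q\ge2). \tag{3.7}$$

If $d=1$, take $I=U$. All moments of the bounded variable $\ell$ under $\mu$ are then zero. So $\mu$ vanishes on $\ell$, and $\mu(\ell>0)=0$, as required.

Let $d\ge2$. Consider the pairs $(K,u)$, with $K$ compact and convex and $u$ a unit vector, such that $\partial K$ contains a segment of length at least $1/m$ parallel to $u$. They form a closed set for each $m$. The closure of $U$ is measurable in the Hausdorff metric, because its support function is a supremum over the rational points of $U$. So Fubini's theorem and the Ewald–Larman–Rogers theorem give a nonrandom direction in which $\partial U$ has no segment, outside a $|\mu|$-null event. Discard that event and take this direction as the last axis.

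Define $\ell$ and $\tilde f$ as in Proposition 2.4, so that $\tilde f\equiv+\infty$ when $U$ is empty. Let $\tilde G$ be the set of $y$ such that $(y,\tau)\in G$ for almost every $\tau$. It has full measure in $\mathbb R^{d-1}$. For $y_1,\dots,y_{d+3}\in\tilde G$, formula (3.7) expresses each monomial in $\ell(y_1),\dots,\ell(y_{d+3})$ as an integral of functions of at most $2d+6$ values of $f$ on $G$. All joint moments of these bounded variables under $\mu$ are therefore zero. Hence $\mu$ is $(d+3)$-null for $\tilde f$.

Since $d+3=(d-1)+4$, Lemma 3.2 applies in dimension $d-1$ to $\tilde f+\varphi$, for every finite convex $\varphi$. The domain of $\tilde f$ is open, so Lemma 3.3 applies with $\nu=1\{o\in\operatorname{dom}\tilde f\}\mu$. Writing $\tilde t$ for the minimizer of $\tilde f$, we get

$$\mu\bigl(o\in\operatorname{dom}\tilde f,\ \tilde t\in Q\bigr)=0$$

for every point $o$ and every Borel set $Q$.

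Partition $\mathbb R^{d-1}$ into cubes $Q_i$ of side $1/m$ with centers $o_i$. The function

$$\sum_i1\{o_i\in\operatorname{dom}\tilde f,\ \tilde t\in Q_i\}$$

is bounded by one and has integral zero. It tends to $1\{U\ne\varnothing\}$ as $m\to\infty$, because $\tilde t$ is interior to $\operatorname{dom}\tilde f$. □

We can now identify the law of the minimizer. In the next lemma, existence and uniqueness of a minimizer of $h$ are part of the conclusion.

LEMMA 3.5. *Let $g$ be a random element of $\Gamma(\mathbb R^d)$ with an almost surely unique minimizer $t$, and let $g$ and $k$ satisfy* (a), (b) *or* (c) *of Section 1. Let $h$ be a random element of $\Gamma(\mathbb R^d)\cup\{+\infty\}$. Suppose that $(h(x_1),\dots,h(x_k))$ and $(g(x_1),\dots,g(x_k))$ have the same law for all $x_1,\dots,x_k$ in a set $G$ of full measure. Then almost surely $h$ belongs to $\Gamma(\mathbb R^d)$ and has a unique minimizer $t_h$, and $(t_h,h(t_h))$ has the law of $(t,g(t))$.*

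PROOF. Take $\Omega=\Gamma(\mathbb R^d)\cup\{+\infty\}$, and let $\mu$ be the law of $g$ minus the law of $h$. Fix $a\in\mathbb R^d$ and $\delta>0$. For $w\in\Omega$, let $f$ equal $w+\delta|\cdot-a|^2$ on the open ball of radius $R$ about $0$, and $+\infty$ elsewhere. Then $f$ is a random admissible function, and $\mu$ is $k$-null for it. We claim that, for $R$ large, $\mu$ vanishes on $\inf(f+\varphi)$ for every finite convex $\varphi$.

In case (a), choose affinely independent $b_0,\dots,b_d\in G$ in the convex hull of the $a_i$. By convexity $Ee^{\beta g(b_i)}<\infty$, and $h(b_i)$ has the same law as $g(b_i)$. Take $R>\max|b_i|$. Lemma 3.1 applies on a ball in the convex hull of the $b_i$, with $N$ equal to $\max(0,w(b_0),\dots,w(b_d))$ plus a constant.

In case (b), let $o$ be the given point and take $R>|o|$. The measure in Lemma 3.2 has total mass zero, so $P(o\in\operatorname{int}\operatorname{dom}h)=1$. The indicator in that lemma can therefore be dropped.

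In case (c), the claim is Lemma 3.4.

When its domain is nonempty, $\operatorname{cl}f$ has a unique minimizer by strict convexity. Apply Lemma 3.3 and let $R\to\infty$. For $w\in\Gamma(\mathbb R^d)$, the minimizer and minimum of $\operatorname{cl}f$ eventually equal those of $w+\delta|\cdot-a|^2$. For $w\equiv+\infty$ the domain stays empty. It follows that $h\in\Gamma(\mathbb R^d)$ almost surely, and that the minimizer and minimum of $h+\delta|\cdot-a|^2$ have the same joint law as those of $g+\delta|\cdot-a|^2$.

Now let $\delta\downarrow0$. By Proposition 2.3(ii), $(\pi_a(h),\inf h)$ has the law of $(t,g(t))$ for every $a$. In particular, $\operatorname{argmin}h$ is almost surely nonempty. Projection onto a closed convex set satisfies

$$(a-b)'\pi_a(h)-(a-b)'\pi_b(h)\ge|\pi_a(h)-\pi_b(h)|^2 .$$

The two variables on the left are thus ordered, and they have the same law, so they are almost surely equal. Hence, almost surely, $\pi_a(h)$ is the same for all rational $a$, and by continuity for all $a$. This means that $\operatorname{argmin}h$ is a single point. □

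THEOREM 3.6. *Let $g_1,g_2,\dots$ be random elements of $F_c(\mathbb R^d)$, and let $g$ be a random element of $\Gamma(\mathbb R^d)$ with an almost surely unique minimizer $t$. Suppose that* (1.1) *holds in $\overline{\mathbb R}^k$ for a dense set $D$, in one of the following cases.*

(a) *$k=d+1$, and $Ee^{\beta g(a_i)}<\infty$ for some $\beta>0$ and affinely independent $a_0,\dots,a_d$.*

(b) *$k=d+4$, and some nonrandom point is almost surely interior to $\operatorname{dom}g$.*

(c) *$k=2d+6$.*

*If the random vectors $t_n$ form an approximate minimizing sequence, then*

$$(t_n,g_n(t_n))\xrightarrow{\mathcal L}(t,g(t)).$$

PROOF. We may take $D$ countable. The triples $(g_n,g_n|D,t_n)$ lie in the compact metrizable space $F_c(\mathbb R^d)\times\overline{\mathbb R}^D\times\overline{\mathbb R^d}$. So any subsequence has a further subsequence converging in law, and by the Skorohod theorem we may assume that it converges almost surely. The relations among the three coordinates survive this change of probability space, because $(w,x)\mapsto w(x)$ and $w\mapsto\inf w$ are semicontinuous, hence Borel.

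Let $h$ and $H$ be the limits of the first two coordinates. By (1.1), $H$ and $g|D$ have the same marginals of order $k$. By Proposition 2.5(i), $H=h$ on $D\setminus\partial\operatorname{dom}h$.

The boundary of a convex set has Lebesgue measure zero. By Fubini's theorem, the set

$$G=\{x:P(x\in\partial\operatorname{dom}g)=P(x\in\partial\operatorname{dom}h)=0\}$$

has full measure. If $x\in G$ and $s\to x$ along a sequence in $D$, then almost surely $g(s)\to g(x)$ and $H(s)\to h(x)$. Thus $g$ and $h$ have the same marginals of order $k$ on $G$.

Define $\bar h=h$ if $\operatorname{dom}h$ has nonempty interior, and $\bar h\equiv+\infty$ otherwise. For each $x\in G$ we have $\bar h(x)=h(x)$ almost surely. If $\bar h$ takes the value $-\infty$, it does so throughout the interior of its domain (Rockafellar, 1970, Theorem 7.2). That interior meets any fixed countable dense subset of $G$, so this event has probability zero.

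Lemma 3.5 therefore applies to $\bar h$. It shows that almost surely $h=\bar h\in\Gamma(\mathbb R^d)$, with a unique minimizer $t_h$, and that $(t_h,h(t_h))$ has the law of $(t,g(t))$. By Proposition 2.5(ii), $(t_n,g_n(t_n))\to(t_h,h(t_h))$ almost surely along the chosen subsequence. The limit law does not depend on the subsequence, so the whole sequence converges. □

**4. Confidence Sets.** For $\alpha>0$, let $A_{n,\alpha}=\{g_n\le\inf g_n+\alpha\}$ and $A_\alpha=\{g\le\inf g+\alpha\}$. Geyer (1996) shows that $A_{n,\alpha}$ converges in law to $A_\alpha$ when marginals of all orders converge. Example 2 below shows that for $d\ge2$ no fixed order gives this. Coverage of the true parameter, which is the origin in the usual centering, needs less.

COROLLARY 4.1. *Under the hypotheses of Theorem 3.6, suppose that $g_n(0)=g(0)=0$ almost surely. Then $P(0\in A_{n,\alpha})\to P(0\in A_\alpha)$ for every $\alpha>0$ with $P(\inf g=-\alpha)=0$.*

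PROOF. Since $g_n(t_n)$ has a finite limit in law, $P(\inf g_n=-\infty)\le P(g_n(t_n)\le r_n)\to0$. When $\inf g_n>-\infty$, it is within $\eta_n$ of $g_n(t_n)$. So $\inf g_n$ converges in law to $\inf g$. Finally, $0\in A_{n,\alpha}$ exactly when $\inf g_n\ge-\alpha$. □

**5. Examples.** The first example shows which case covers the familiar limits. The other two show that the hypothesis is strictly weaker than Geyer's and that case (a) is sharp.

*Example 1.* Let $g(s)=Y's+q(s)$, where $Y$ is a random vector and $q\in\Gamma(\mathbb R^d)$ is nonrandom, and suppose that the minimizer is almost surely unique. If $Y$ is normal, then $Ee^{g(s)}<\infty$ throughout $\operatorname{dom}q$, so $g$ satisfies the condition in (a). This covers the limits in Geyer's Examples 1–3, their versions under nonrandom closed convex constraints with nonempty interior, and the lasso limit of Knight and Fu (2000). For arbitrary $Y$ the condition in (b) holds, as it does for every real-valued limit.

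*Example 2.* Fix any $k$ and distinct nonzero points $s_0,\dots,s_k$. Choose smooth functions $\varphi_i$ with disjoint compact supports that avoid the origin, with $\varphi_i(s_i)>0$ and Hessians of norm at most one. Let

$$g(s)=|s|^2+\sum_{i=0}^k\varepsilon_i\varphi_i(s),$$

where the $\varepsilon_i$ are independent fair signs. Define $h$ in the same way, with the signs conditioned to have product $1$. Both functions are strictly convex. Any $k$ of their values involve at most $k$ signs, so their marginals of order $k$ agree. Their laws at $(s_0,\dots,s_k)$ differ.

A sequence alternating between $g$ and $h$ therefore satisfies (1.1) at order $k$, but converges in law neither pointwise nor in $F_c(\mathbb R^d)$. If $d\ge2$, place the $s_i$ on the unit sphere. The minimum is $0$, and the level set at height $1$ contains $s_i$ exactly when $\varepsilon_i=-1$. So the level sets do not converge in law either.

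*Example 3.* For each $d\ge1$ we construct strictly convex random quadratics $g$ and $h$, with bounded coefficients, whose marginals of order $d$ agree and whose minimizers have different laws. Taking $g_n=h$ for all $n$ then shows that Theorem 3.6 fails with $k=d$, even under the moment condition in (a).

To a symmetric matrix $T$ of order $d+1$, associate a quadratic by

$$T=\begin{pmatrix}c&b'\\b&A\end{pmatrix},\qquad q_T(s)=c+2b's+s'As .$$

For $T$ near the identity, $q_T$ is strictly convex with minimizer $t=-A^{-1}b$. Let $\partial$ be the symmetric matrix of operators with entries $\frac12(1+\delta_{ij})\,\partial/\partial T_{ij}$, and let $\partial_A$ be its block corresponding to $A$. Take a smooth probability density $\varrho(T)$ supported near the identity, and put $u=\det(\partial)\varrho$.

For symmetric $S$ we have $\det(\partial)e^{i\operatorname{tr}(TS)}=i^{d+1}\det(S)e^{i\operatorname{tr}(TS)}$. Integration by parts gives

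$$\int e^{i\operatorname{tr}(TS)}u(T)\,dT=0\qquad\text{whenever }\det S=0. \tag{5.1}$$

In particular $\int u=0$. We show below that $u\not\equiv0$. Let $g$ and $h$ be $q_T$, with $T$ drawn from the normalized positive and negative parts of $u$ respectively.

A linear combination $\sum_{j=1}^d\theta_jq_T(s_j)$ equals $\operatorname{tr}(TS)$ for a matrix $S$ that is a sum of $d$ matrices of rank at most one, hence singular. By (5.1), the marginals of order $d$ of $g$ and $h$ have the same characteristic functions.

It remains to show that $\int t_1^2\,u\,dT\ne0$, where $t_1$ is the first coordinate of $t$. We use the symmetric Cayley identity (see Caracciolo, Sokal and Sportiello, 2013), which states that for positive definite $A$ and real $r$,

$$\det(\partial_A)(\det A)^r=r\bigl(r+\tfrac12\bigr)\cdots\bigl(r+\tfrac{d-1}2\bigr)(\det A)^{r-1}.$$

Write $A^{ij}$ for the entries of $A^{-1}$. Differentiating in $r$ at $0$, and then in $A_{11}$, yields

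$$\det(\partial_A)A^{11}=-\frac{(d-1)!}{2^{d-1}}\,\frac{A^{11}}{\det A}.$$

The function $t_1^2=(\sum_iA^{1i}b_i)^2$ does not depend on $c$, and

$$\frac{\partial^2t_1^2}{\partial b_i\partial b_j}=2A^{1i}A^{1j}=-2(\partial_A)_{ij}A^{11}.$$

Expanding $\det(\partial)$ along its first row and column therefore gives

$$\det(\partial)\,t_1^2=-\frac14\sum_{i,j}\operatorname{adj}(\partial_A)_{ij}\frac{\partial^2t_1^2}{\partial b_i\partial b_j}=\frac d2\det(\partial_A)A^{11}=-\frac{d!}{2^d}\,\frac{A^{11}}{\det A}<0 .$$

So $\int t_1^2\,u\,dT=(-1)^{d+1}\int\varrho\,\det(\partial)t_1^2\,dT\ne0$. Thus $u\not\equiv0$, and $Et_1^2$ differs for $g$ and $h$.

**6. Discussion.** The law of a random convex function is not determined by its marginals of any fixed order. Under Geyer's assumptions, the joint law of its minimizer and minimum is determined by marginals of an order linear in the dimension. This is why convergence of minimizers holds in situations where epiconvergence in law fails.

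The exact order is settled here under the exponential moment condition, where it is $d+1$. For $d=1$ the proof of Lemma 3.4 uses only two points, so the exact order is $2$ with no extra condition. For $d\ge2$ we do not claim that $d+4$ and $2d+6$ are optimal. The three extra points in (b) serve only to secure integrability, and the factor two in (c) comes from measuring chords. We do not know whether $d+1$ points suffice for every limit.

## APPENDIX

*Proof of Proposition 2.1.* The epigraph is unbounded upward, so each point of the polar has the form $(\eta,-\tau)$ with $\tau\ge0$. For $\tau>0$ write $\eta=\tau\xi$. The point belongs to the polar exactly when $\tau[c+f^*(\xi)-x'\xi]\le1$, and the bracket is at least $c-f(x)>0$. The Jacobian of the substitution is $\tau^d$, so

$$V(x,c)=\frac1p\int\bigl[c+f^*(\xi)-x'\xi\bigr]^{-p}\,d\xi .$$

Now insert $a^{-p}=\frac1{d!}\int_0^\infty\lambda^de^{-\lambda a}\,d\lambda$. □

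*Proof of Proposition 2.2.* Since $0\le\gamma\le M$, each entry of the Hessian in (2.1) is bounded by a constant times $M\epsilon^{-2}$. This proves (i).

Suppose that $z$ is interior to $\operatorname{epi}f$. The set $L=(\operatorname{epi}f-z)^\circ$ is compact and convex and contains $0$. The gauge of $\operatorname{epi}f-z$ is $\sigma_L$, so $\gamma=\min(\sigma_L,M)$. This function is Lipschitz, and its gradient lies in $L$ almost everywhere. By multilinearity in the columns,

$$\det\nabla^2(\gamma*\psi_\epsilon)(v)=\int\det\bigl(\nabla\gamma(y_1),\dots,\nabla\gamma(y_p)\bigr)\prod_{i=1}^p\partial_i\psi_\epsilon(v-y_i)\,dy_1\cdots dy_p .$$

The simplex with vertices $0,\nabla\gamma(y_1),\dots,\nabla\gamma(y_p)$ lies in $L$. So the determinant on the right is at most $p!\operatorname{vol}(L)$ in absolute value, and (ii) follows.

In (iii), $L$ lies in the closed ball of radius $1/r$ about $0$, so $\gamma=\sigma_L$ on $\{|v|\le2\}$. On the unit ball, $\gamma*\psi_\epsilon$ therefore equals the smooth convex function $F=\sigma_L*\psi_\epsilon$, whose gradient lies in $L$. For a smooth convex function, the integral of the Hessian determinant over an open set is the volume of the gradient image (Gutiérrez, 2001, Section 1.1). Hence

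$$X=\operatorname{vol}\{\nabla F(v):|v|<1\}\le\operatorname{vol}(L).$$

Let $\xi\in L$ be at distance more than $\epsilon/r$ from $\partial L$. For $|v|=1$, Jensen's inequality gives

$$F(v)-v'\xi\ge\sigma_L(v)-v'\xi>\epsilon/r\ge F(0).$$

So $F(v)-v'\xi$ attains its minimum over the closed unit ball at an interior point, where $\nabla F=\xi$. The remaining points of $L$ have volume at most $\epsilon/r$ times the surface area of $L$. That area is at most the area of a sphere of radius $1/r$, which proves (iii). □

*Proof of Proposition 2.3.* (i) Replacing $f$ by $\operatorname{cl}f$ changes neither infimum. Let $t_\delta$ minimize $\operatorname{cl}f+\delta\varphi$. The quotient lies between $\varphi(t_\delta)$ and $\varphi(t)$. The points $t_\delta$ lie in the compact closure of $\operatorname{dom}f$, and by lower semicontinuity each cluster point minimizes $\operatorname{cl}f$. So $t_\delta\to t$.

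(ii) The penalized function is lower semicontinuous, strictly convex and coercive, so it has a unique minimizer $x_\delta$. For every $y$,

$$\inf w\le w(x_\delta)\le w(x_\delta)+\delta|x_\delta-a|^2\le w(y)+\delta|y-a|^2 .$$

Thus the minimum tends to $\inf w$, and every finite cluster point of $x_\delta$ minimizes $w$. If $w$ has no minimizer, this forces $x_\delta\to\infty$. Otherwise, taking $y=\pi_a(w)$ gives $|x_\delta-a|\le|\pi_a(w)-a|$, and hence $x_\delta\to\pi_a(w)$. □

*Proof of Proposition 2.4.* Let $O$ be the projection of $\operatorname{int}U$ onto $\mathbb R^{d-1}$. It is bounded, open and convex, and $\ell$ is positive and concave on it. If $y\notin O$, the points of $\operatorname{cl}U$ above $y$ lie in $\partial U$, so there is at most one. Thus $\ell(y)=0$, and compactness of $\operatorname{cl}U$ shows that $\ell(y_i)\to0$ whenever $y_i\to y$. So $\tilde f$ is continuous into $(-\infty,+\infty]$, has domain $O$, and is strictly convex there. The assertions follow. □

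*Proof of Proposition 2.5.* (i) Outside the closure of its domain, $h=+\infty$, and convergence follows from the lower bound in the definition of epiconvergence. On the interior of its domain, $h$ is either finite and continuous or identically $-\infty$ (Rockafellar, 1970, Theorems 7.2 and 10.1).

For an interior point $s$, choose a simplex in that interior, with vertices $v_0,\dots,v_d$, that has $s$ in its interior. Choose $v_{i,n}\to v_i$ with $g_n(v_{i,n})\to h(v_i)$. Eventually $s$ is in the convex hull of the $v_{i,n}$, so

$$h(s)\le\liminf g_n(s)\le\limsup g_n(s)\le\max_ih(v_i).$$

Now shrink the simplex to $s$.

(ii) Choose $y_n\to t$ with $g_n(y_n)\to h(t)$. Approximate minimality gives $\limsup g_n(t_n)\le h(t)$. Suppose that $|t_n-t|\ge\delta>0$ along a subsequence. For large $n$ in it, there is a point $z_n$ on the segment from $y_n$ to $t_n$ with $|z_n-t|=\delta$. By convexity $\limsup g_n(z_n)\le h(t)$, so a cluster point of $z_n$ is a second minimizer of $h$, a contradiction. Hence $t_n\to t$, and then also $\liminf g_n(t_n)\ge h(t)$. □
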